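# Random Reshuffling in the Halpern-type Incremental Proximal Point Algorithm: A Counterexample and an Exact Threshold for Runs with Small Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka's Halpern-type incremental proximal point algorithm minimizes a sum of convex functions over the common fixed points of firmly nonexpansive mappings on a Hilbert space. When the users act in a fixed order, every weak sequential cluster point of a bounded run is optimal. This paper examines whether that guarantee survives when the order is drawn uniformly at random in every cycle. The proximal steps are $\gamma_n\asymp n^{-a}$ and the anchor weights are $\alpha_n\asymp n^{-b}(\log n)^c$, where $0<a<b<1-a$. Whenever $\gamma_n^2\log n/\alpha_n\to\infty$, an infinite-dimensional problem with two users and a unique solution is constructed for which both fixed orders converge weakly to the solution, but random reshuffling almost surely produces a nonoptimal weak cluster point. This range includes both step-size choices in Iiduka's experiments. All runs in the example are bounded and have squared residuals $o(\gamma_n)$. Conversely, if $\gamma_n^2\log n=O(\alpha_n)$, then almost every run with these two properties has only optimal weak cluster points. For such runs the threshold is therefore $\alpha_n\asymp\gamma_n^2\log n$, including the power of the logarithm.

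## 1 Introduction

Suppose that each of $I$ users holds a continuous convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$. Their common task is to
$$
\text{minimize } \sum_{i=1}^I f^{(i)}(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^I \mathrm{Fix}\big(T^{(i)}\big). \tag{1.1}
$$
Iiduka [8] proposed passing one vector from user to user. In cycle $n$, user $i$, who has an anchor $x^{(i)}$, performs the update
$$
x\mapsto \alpha_n x^{(i)}+(1-\alpha_n)T^{(i)}\big(\mathrm{Prox}_{\gamma_n f^{(i)}}(x)\big). \tag{1.2}
$$
For a fixed order of the users and suitable step sizes, *every* weak sequential cluster point of a bounded run solves (1.1) [8, Theorem 3.1]. This distinguishes (1.2) from the Krasnosel'skiĭ–Mann-type algorithm of the same paper, for which only one optimal cluster point is guaranteed.

The experiments in [8, Section 5] also ran (1.2) in a randomly shuffled order and found almost no change in performance. This suggests that the theorem might extend to random reshuffling. The present paper shows that the answer depends on the step sizes.

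Take $\gamma_n\asymp n^{-a}$ and $\alpha_n\asymp n^{-b}(\log n)^c$ with $0<a<b<1-a$. Let $D_n$ be the sum of the squared displacements made by the proximity operators and the mappings $T^{(i)}$ in cycle $n$. Call a run *regular* if it is bounded and $D_n=o(\gamma_n)$. Every bounded run in a fixed order is regular. Under random reshuffling, $D_n/\gamma_n\to0$ in probability on the event that the run is bounded. There are two main results.

- **Counterexample (Theorem 4.1).** If $b>2a$, or if $b=2a$ and $c<1$, there is an infinite-dimensional problem with two users for which all runs are regular and both fixed orders converge weakly to the unique solution. Under random reshuffling there is almost surely a nonoptimal weak cluster point.
- **Almost sure optimality (Theorem 3.1).** Almost every bounded run with $D_n=o(\sqrt{\alpha_n/\log n})$ has only optimal weak cluster points. If $b<2a$, or if $b=2a$ and $c\ge1$, this covers almost every regular run.

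The two parameter ranges are complementary. The choices $(a,b)=(1/4,1/2)$ and $(1/8,3/4)$ of [8], with $c=0$, both lie in the first. The positive result needs its pathwise hypothesis on $D_n$; whether this hypothesis can be dropped in the second range is not settled here.

The closest earlier work besides [8] is [9]. It states almost sure optimality of all weak cluster points for a stochastic version of (1.2), and it offers random shuffling as an example of its sampling assumptions. Theorem 4.1 shows that this conclusion does not hold for random shuffling in general. Analyses of shuffled gradient and proximal methods [6, 10, 11, 13] concern finite-dimensional problems whose constraints are absent or are handled by an exact proximal step. Almost sure weak convergence of the stochastic proximal point method is proved in [14] for square-summable steps, which the conditions of [8] exclude. For deterministic minimization over the zeros of a monotone operator, [5] obtains optimal cluster points of an auxiliary ergodic sequence, and convergence of the iterates under an additional geometric condition. None of these works gives a step-size threshold separating random reshuffling from a fixed order.

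The proofs rest on three ideas.

(I) Changing the order in one cycle increases the *squared* distance between two runs by at most a multiple of the squared displacements of one of them. The proof rearranges partial sums of displacements, in the spirit of the auxiliary points of [13]. The bounded differences inequality [12] then applies.

(II) Firmly nonexpansive mappings can record the recent order of the users and use it to excite one of about $\log n$ oscillators. The mappings are prescribed on a subset and then extended. This method goes back to Genel and Lindenstrauss [7] and was recently used in [3]. The estimate that makes the record readable is a qualitative form of the polynomial bounds in [4].

(III) A change of measure of Cramér type shows that the oscillators align suddenly with polynomially small probability. This probability is large enough for the alignment to recur forever.

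Section 2 collects the tools. Section 3 defines the reshuffled algorithm and proves the positive result. Section 4 constructs the counterexample and deduces the threshold. Section 5 lists the remaining questions.

## 2 Mathematical Preliminaries

### 2.1 Nonexpansive mappings and proximity operators

A mapping $T\colon S\to H$, where $S\subset H$, is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$ for all $x,y\in S$. This holds for $T$ if and only if it holds for $\mathrm{Id}-T$.

The following standard facts [2] are used freely. Continuous convex functions are weakly lower semicontinuous and have a subgradient at every point. If $T\colon H\to H$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Tx_n\to0$, then $Tx=x$ (demiclosedness).

**Proposition 2.1** [2]. *Let $f\colon H\to\mathbb R$ be continuous and convex, let $\gamma,\gamma'>0$, and let $y=\mathrm{Prox}_{\gamma f}(x)$. Then $\mathrm{Prox}_{\gamma f}$ is firmly nonexpansive, $x-y\in\gamma\,\partial f(y)$, and*

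1. $\|y-z\|^2\le\|x-z\|^2-\|x-y\|^2+2\gamma(f(z)-f(y))$ *for all* $z\in H$;
2. $\|\mathrm{Prox}_{\gamma' f}(x)-y\|\le|1-\gamma'/\gamma|\,\|x-y\|$.

Item 2 follows from $y=\mathrm{Prox}_{\gamma'f}\big(y+(\gamma'/\gamma)(x-y)\big)$.

**Proposition 2.2** [1, Corollary 5]. *A firmly nonexpansive mapping $T\colon S\to H$ with $S\neq\emptyset$ has a firmly nonexpansive extension to $H$ whose range lies in the closed convex hull of $T(S)$.*

### 2.2 The problem and auxiliary propositions

**Problem 2.1.** Assume that

- (A1) $T^{(1)},\dots,T^{(I)}\colon H\to H$ are firmly nonexpansive and $X:=\bigcap_i\mathrm{Fix}(T^{(i)})\neq\emptyset$;
- (A2) $f^{(1)},\dots,f^{(I)}\colon H\to\mathbb R$ are continuous and convex.

Minimize $f:=\sum_i f^{(i)}$ over $X$. The solution set is denoted by $X^\star$.

**Proposition 2.3** [8, Proposition 2.2]. *If $s_n\ge0$, $\alpha_n\in(0,1]$, $\sum_n\alpha_n=\infty$, and $s_{n+1}\le(1-\alpha_n)s_n+o(\alpha_n)$, then $s_n\to0$.*

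**Proposition 2.4** (see [12]).

1. *Let $Z$ be a function of independent random variables that changes by at most $\theta_k$ when the $k$th variable is changed. Then each of the events $Z-\mathbb EZ\ge t$ and $Z-\mathbb EZ\le-t$ has probability at most $\exp(-2t^2/\sum_k\theta_k^2)$ for $t\ge0$.*
2. *Let $\sigma_0,\dots,\sigma_{N-1}$ be random signs, and let $v_j$ be a real function of $\sigma_0,\dots,\sigma_{j-1}$. Put $M_k=\sum_{j<k}v_j\big(\sigma_j-\mathbb E[\sigma_j\mid\sigma_0,\dots,\sigma_{j-1}]\big)$. Then, for $t,V>0$,*
$$
\mathbb P\Big(\max_{k\le N}M_k\ge t\ \text{ and }\ \sum_j v_j^2\le V\Big)\le\exp\big(-t^2/(2V)\big).
$$

Item 2 is the maximal inequality for $\exp(sM_k-\frac{s^2}2\sum_{j<k}v_j^2)$ with $s=t/V$. This process is a supermartingale by Hoeffding's lemma.

## 3 Reshuffled Halpern-type Incremental Proximal Point Algorithm

**Algorithm 3.1.**

- *Step 0.* Choose $x_0\in H$ and anchors $x^{(1)},\dots,x^{(I)}\in H$. Set $n:=0$.
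- *Step 1.* Draw a permutation $\pi_n$ of $\{1,\dots,I\}$ uniformly and independently of the past. Put $x_n^{(0)}:=x_n$. For $j=1,\dots,I$, user $i=\pi_n(j)$ computes
$$
y_n^{(j)}:=\mathrm{Prox}_{\gamma_nf^{(i)}}\big(x_n^{(j-1)}\big),\qquad x_n^{(j)}:=\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}\big(y_n^{(j)}\big).
$$
- *Step 2.* Put $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and go to Step 1.

A *run* is the sequence produced by a given order sequence $\pi=(\pi_n)$. Its squared residual is
$$
D_n:=\sum_{j=1}^I\Big(\big\|x_n^{(j-1)}-y_n^{(j)}\big\|^2+\big\|y_n^{(j)}-T^{(\pi_n(j))}\big(y_n^{(j)}\big)\big\|^2\Big).
$$
Each user can evaluate its own term of this sum.

**Assumption 3.1.** The step sizes are
$$
\gamma_n=\frac{\gamma_0}{(n+1)^a},\qquad \alpha_n=\frac{\alpha_0\,(\log(n+e))^c}{(n+1)^b}\le1,
$$
where $\gamma_0,\alpha_0>0$, $0<a<b<1-a$, and $c\in\mathbb R$.

These sequences satisfy conditions (C1)–(C5) of [8]. For $c=0$ they are, up to constant factors, the examples given there.

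**Theorem 3.1.** *Under (A1), (A2), and Assumption 3.1, Algorithm 3.1 has the following properties.*

1. *Almost surely, if $(x_n)$ is bounded and $D_n=o(\sqrt{\alpha_n/\log n})$, then every weak sequential cluster point of $(x_n^{(j)})_n$ $(0\le j\le I)$ belongs to $X^\star$.*
2. *For every $\varepsilon>0$, the probability that $(x_n)$ is bounded and $D_n>\varepsilon\gamma_n$ tends to $0$.*

### 3.1 Proof of Theorem 3.1

The first lemma measures the effect of a change of order.

**Lemma 3.1.** *Let $U_1,\dots,U_m$ be firmly nonexpansive. Starting from $x$, apply each of them once, in any order, and call the result $x_+$. Let $p_j$ be the point to which $U_j$ is applied, and put $v_j=p_j-U_jp_j$. Let $x'_+=U_m\cdots U_1x'$. Then*
$$
\|x_+-x'_+\|^2\le\|x-x'\|^2+m\Big(\sum_j\|v_j\|\Big)^2 .
$$

*Proof.* Define $p_j'$ and $v_j'$ likewise for the second composition, so that $p'_j=x'-\sum_{k<j}v'_k$ for $j\le m+1$, with $p'_{m+1}:=x'_+$. Put $q_j=x-\sum_{k<j}v_k$, $s=\sum_k\|v_k\|$, and $d_j=v_j-v_j'$. Then $q_1=x$, $q_{m+1}=x_+$, and $\|q_j-p_j\|\le s$.

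Since $\mathrm{Id}-U_j$ is firmly nonexpansive, $\langle p_j-p'_j,d_j\rangle\ge\|d_j\|^2$. Therefore
$$
\begin{aligned}
\|q_{j+1}-p'_{j+1}\|^2&=\|q_j-p'_j\|^2-2\langle p_j-p'_j,d_j\rangle-2\langle q_j-p_j,d_j\rangle+\|d_j\|^2\\
&\le\|q_j-p'_j\|^2-\|d_j\|^2+2s\|d_j\|\le\|q_j-p'_j\|^2+s^2 .
\end{aligned}
$$
Summing over $j$ proves the lemma. ∎

Fix a closed ball $B$ centered at $0$ that contains $x_0$ and meets $X$. The *truncated algorithm* uses $x_{n+1}:=P_B(x_n^{(I)})$ in Step 2, where $P_B$ is the metric projection. Lemmas 3.2–3.4 concern this algorithm, and $C$ denotes constants independent of $n$ and $\pi$.

Let $X_B^\star\ne\emptyset$ be the set of minimizers of $f$ over $X\cap B$, and fix $z\in X_B^\star$. For $g\in\partial f^{(i)}(z)$ we have $\|\mathrm{Prox}_{\gamma f^{(i)}}(x)-z\|\le\|x-z\|+\gamma\|g\|$. Hence all $x_n^{(j)}$ and $y_n^{(j)}$ are bounded uniformly in $n$ and $\pi$. Define
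$$
G_n:=\frac{D_n}{2\gamma_n}+2\Big(\sum_{j=1}^If^{(\pi_n(j))}\big(y_n^{(j)}\big)-f(z)\Big).
$$

**Lemma 3.2.**

1. $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-D_n/2-\gamma_nG_n+C\alpha_n$.
2. *Let $n_k\to\infty$, and let $\pi^k$ be arbitrary order sequences such that $G_{n_k}(\pi^k)$ is bounded above and $x_{n_k}(\pi^k)\rightharpoonup\hat x$. Then $\hat x\in X\cap B$ and*
$$
\liminf_k G_{n_k}(\pi^k)\ge2(f(\hat x)-f(z))\ge0 .
$$

*Proof.* (1) For each user, combine Proposition 2.1(1) with
$$
\|T^{(i)}y-z\|^2\le\|y-z\|^2-\|y-T^{(i)}y\|^2
$$
and the convexity of $\|\cdot\|^2$. Sum over the cycle and use $P_Bz=z$.

(2) Each $f^{(i)}$ is bounded below on bounded sets, so $D_{n_k}(\pi^k)\to0$. Since $\alpha_n\to0$, all points of cycle $n_k$ differ from $x_{n_k}(\pi^k)$ by $o(1)$. Demiclosedness gives $\hat x\in X\cap B$, and weak lower semicontinuity of each $f^{(i)}$ gives the inequality. ∎

The next lemma adapts [8, Lemma 3.2(i)] to random orders.

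**Lemma 3.3.** $\mathbb ED_n=o(\gamma_n)$ *and* $\mathbb E|G_n|\to0$.

*Proof.* Let $\tilde x_n$ be the run driven by $(\pi_1,\pi_2,\dots)$. It has the same law as $x_n$. Put $\Delta_n=\max_\pi\|x_{n+1}-\tilde x_n\|$.

The cycles producing $x_{n+2}$ and $\tilde x_{n+1}$ use the same order $\pi_{n+1}$. A cycle with parameters $(\alpha_n,\gamma_n)$ is $(1-\alpha_n)$-Lipschitz. By Proposition 2.1(2), replacing these parameters by $(\alpha_{n+1},\gamma_{n+1})$ changes its output by at most $C/(n+1)$. Thus $\Delta_{n+1}\le(1-\alpha_n)\Delta_n+C/(n+1)$. Since $(\Delta_n)$ is bounded,
$$
\frac{\Delta_{n+1}}{\gamma_{n+1}}\le(1-\alpha_n)\frac{\Delta_n}{\gamma_n}+O(n^{a-1}).
$$
As $n^{a-1}=o(\alpha_n)$, Proposition 2.3 gives $\Delta_n=o(\gamma_n)$. Hence
$$
\mathbb E\|x_n-z\|^2-\mathbb E\|x_{n+1}-z\|^2=o(\gamma_n).
$$
Lemma 3.2(1) and $\alpha_n=o(\gamma_n)$ now give $\mathbb E[D_n/(2\gamma_n)+G_n]\le o(1)$. Lemma 3.2(2) and the weak compactness of $B$ give $\min_\pi G_n\ge-o(1)$. Both assertions follow. ∎

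The same proof applies to a fixed order, for which $\tilde x_n=x_n$. Thus every bounded run in a fixed order is regular.

**Lemma 3.4.** *Put $\tau_n=\sqrt{\alpha_n/\log(n+2)}$. Almost surely, if $D_n=o(\tau_n)$, then every weak sequential cluster point of $(x_n)$ belongs to $X_B^\star$.*

*Proof.* For $k<n$, put $\theta_{k,n}=\tau_k\prod_{k<j<n}(1-\alpha_j)$, and let $s_n=\sum_{k<n}\theta_{k,n}^2$. Then
$$
s_{n+1}\le(1-\alpha_n)s_n+\frac{\alpha_n}{\log(n+2)} .
$$
Since $n\alpha_n\to\infty$, we have $1-\alpha_n/2\le\log(n+2)/\log(n+3)$ for large $n$. Induction therefore gives $s_n\le C/\log(n+2)$.

Let $\mathcal G_n$ be the set of order sequences with $G_n\le2\mathbb E|G_n|+1/n$. By Markov's inequality, $\mathbb P(\mathcal G_n)\ge1/2$. Define
$$
Z_n(\pi)=\min_{\pi'\in\mathcal G_n}\sum_{k<n}\theta_{k,n}\mathbf 1[\pi_k\ne\pi'_k].
$$
Changing $\pi_k$ changes $Z_n$ by at most $\theta_{k,n}$, and $\mathbb P(Z_n=0)\ge1/2$. Proposition 2.4(1) gives first $\mathbb EZ_n\le\sqrt{s_n}$ and then
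$$
\mathbb P\big(Z_n\ge\sqrt{s_n}+\sqrt{s_n\log n}\big)\le n^{-2}.
$$
By the Borel–Cantelli lemma, $\sup_nZ_n<\infty$ almost surely.

Fix such a $\pi$ with $D_n(\pi)=o(\tau_n)$, and let $\pi^n\in\mathcal G_n$ attain $Z_n(\pi)$. Before the projection, cycle $k$ is a composition of $3I$ firmly nonexpansive mappings: the proximity operators, the $T^{(i)}$, and the mappings $x\mapsto\alpha_kx^{(i)}+(1-\alpha_k)x$. Along $\pi$, the norms of their displacements sum to at most $C(\sqrt{D_k(\pi)}+\alpha_k)$.

Write $\ell_k=\|x_k(\pi)-x_k(\pi^n)\|^2$. If $\pi_k=\pi^n_k$, the cycle is a contraction. Otherwise Lemma 3.1 applies, and $\alpha_k\ell_k\le C\alpha_k$. In both cases,
$$
\ell_{k+1}\le(1-\alpha_k)\ell_k+C\big(D_k(\pi)+\alpha_k\big)\mathbf 1[\pi_k\ne\pi^n_k].
$$
Put $\xi_k=(D_k(\pi)+\alpha_k)/\tau_k$, so that $\xi_k\to0$. For any $k_0\le n$,
$$
\|x_n(\pi)-x_n(\pi^n)\|^2\le C\sum_{k<k_0}\xi_k\theta_{k,n}+C\,Z_n(\pi)\sup_{k\ge k_0}\xi_k .
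$$
Letting $n\to\infty$ and then $k_0\to\infty$ shows that the left side tends to $0$. So $(x_n(\pi))$ and $(x_n(\pi^n))$ have the same weak cluster points. Lemma 3.3 gives $\limsup_nG_n(\pi^n)\le0$, and Lemma 3.2(2) places these cluster points in $X_B^\star$. ∎

*Proof of Theorem 3.1.* A bounded run coincides with its truncation for every ball of sufficiently large integer radius. Apply Lemma 3.4 to these countably many balls. A weak cluster point then minimizes $f$ over $X\cap B$ for all large $B$, so it lies in $X^\star$. Since $D_n\to0$, the sequences $(x_n^{(j)})$ have the same weak cluster points as $(x_n)$. This proves (1). Assertion (2) follows from Lemma 3.3 and Markov's inequality by letting the radius increase. ∎

**Remark 3.1.** If $\dim H<\infty$, all cluster points of a bounded run are optimal for every order sequence, by a standard argument (compare [15]). Indeed, by Lemma 3.2(2), for each $\varepsilon>0$ there is $\varepsilon'>0$ such that $G_n\ge\varepsilon'$ whenever $n$ is large and $\mathrm{dist}(x_n,X_B^\star)\ge\varepsilon$. Also $G_n\ge-o(1)$. Lemma 3.2(1), with $z$ the point of $X_B^\star$ nearest to $x_n$, and $\sum_n\gamma_n=\infty$ then give $\mathrm{dist}(x_n,X_B^\star)\to0$. The counterexample below must therefore be infinite-dimensional.

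## 4 Failure of Random Reshuffling below the Threshold

**Theorem 4.1.** *Let Assumption 3.1 hold with $b>2a$, or with $b=2a$ and $c<1$. Then there is an instance of Problem 2.1 on a separable Hilbert space with $I=2$ and $X^\star=\{0\}$, in which $f^{(1)}=f^{(2)}$ is Lipschitz on bounded sets, such that the following hold for $x_0=x^{(1)}=x^{(2)}=0$.*

1. *For every order sequence, $(x_n)$ is bounded and $D_n=o(\gamma_n)$.*
2. *For each of the two fixed orders, $x_n\rightharpoonup0$.*
3. *Under random reshuffling, $(x_n)$ almost surely has a weak sequential cluster point in $X\setminus X^\star$.*

Together, Theorems 3.1 and 4.1 give the threshold.

**Corollary 4.1.** *Under Assumption 3.1, the following are equivalent.*

1. *For every instance of Problem 2.1 and all initial points and anchors, almost surely the run of Algorithm 3.1 either is not regular or has all its weak sequential cluster points in $X^\star$.*
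2. $\gamma_n^2\log n=O(\alpha_n)$; *that is, $b<2a$, or $b=2a$ and $c\ge1$.*

Indeed, under (2), $D_n=o(\gamma_n)$ implies $D_n=o(\sqrt{\alpha_n/\log n})$. If (2) fails, Theorem 4.1 applies.

Taking $b=2a$ and $c$ close to $1$ also shows that the residual condition in Theorem 3.1(1) cannot be relaxed to $D_n=o(\sqrt{\alpha_n}(\log n)^{-1/2+\varepsilon})$ for any $\varepsilon>0$.

### 4.1 Proof of Theorem 4.1

The space is an orthogonal sum of a line and a sequence of blocks. Each block operates during one time interval $[\nu,2\nu]$ and has three parts:

- a scalar coordinate, whose slack pays for the other two parts in the firm nonexpansiveness inequality;
- a register, which records the recent users;
- a bank of oscillators, which are excited according to the register.

When the oscillators align, a convex penalty pushes the iterate along the line, away from the solution.

The hypothesis gives $a<1/3$ and a number $\delta\in(0,1/20)$ with $\alpha_n=o(\gamma_n^2(\log n)^{1-10\delta})$. Put $p=(1-\sqrt{3a})/8$. For a large integer $\nu$, define
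$$
\begin{gathered}
\gamma=\gamma_\nu,\qquad L=\log\nu,\qquad\beta=\gamma^2L^{1-10\delta},\qquad N=\lceil L/\beta\rceil,\\
\ell=\lceil\log_2(16L/p^2)\rceil,\qquad J=2^\ell-2,\qquad V=\frac3{2L},\qquad\kappa=\sqrt{4\beta JV},\\
\varepsilon=L^{-\delta},\qquad\zeta=L^{-1/2+\delta},\qquad r=\varepsilon\sqrt\gamma .
\end{gathered}
$$
Until the blocks are assembled, asymptotic notation refers to $\nu\to\infty$, and constants do not depend on $\nu$. We have
$$
J\asymp L,\qquad N=\nu^{2a+o(1)},\qquad\kappa\asymp\gamma L^{1/2-5\delta},\qquad\kappa\zeta\asymp\gamma L^{-4\delta},\qquad\max_{\nu\le n\le2\nu}\alpha_n=o(\beta). \tag{4.1}
$$

Let $\mathcal A$ be the set of the $J$ nonconstant words in $\{\pm1\}^\ell$. Regard $\mathbb C^{\mathcal A}$ as a real Hilbert space with $\langle v,z\rangle=\mathrm{Re}\sum_A\bar v_Az_A$. Let $e_A$ be its coordinate vectors, and put $u=J^{-1/2}\sum_Ae_A$. Given frequencies $\omega_A\in[\gamma,2\gamma]$, put
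$$
\lambda_A=\exp(-\beta+\mathrm i\omega_A),\qquad\Lambda=\mathrm{diag}\big(\exp((-\beta+\mathrm i\omega_A)/2)\big)_{A\in\mathcal A}.
$$
For $\sigma\in\{\pm1\}^N$, set $\sigma_k=1$ when $k<0$, and let $A_k=(\sigma_{k-1},\dots,\sigma_{k-\ell})$. Define
$$
z_0=0,\qquad z_{k+1}=\Lambda^2(z_k+\kappa\sigma_ke_{A_k}), \tag{4.2}
$$
where $e_{A_k}:=0$ if $A_k$ is constant.

The first lemma gives the probability of a sudden alignment.

**Lemma 4.1.** *There is a constant $R_0\ge1$ with the following property. For all large $\nu$, there are frequencies $\omega_A\in[\gamma,2\gamma]$ and a set $W\subset\{\pm1\}^N$ with $2^{-N}|W|\ge\nu^{-1/3-o(1)}$ such that, for every $\sigma\in W$,*

1. $\|z_k\|\le R_0$ *and* $\|z_k\|_\infty\le\zeta$ *for* $0\le k\le N$;
2. $\langle u,z_k\rangle\le1-5p$ *for* $0\le k\le N-4/(p\gamma)$;
3. $\langle u,z_k\rangle\ge1-p$ *for* $N-p/(8R_0\gamma)\le k\le N$.

*Proof.* **Step 1: the frequencies.** Choose the $\omega_A$ independently and uniformly from $[\gamma,2\gamma]$. For $j\ge4/(p\gamma)$ we have $|\mathbb E\cos(j\omega_A)|\le2/(j\gamma)\le p/2$. By Proposition 2.4(1), the average of $\cos(j\omega_A)$ over $A$ deviates from its mean by more than $p/2$ with probability at most $2\exp(-Jp^2/8)=O(\nu^{-2})$. Since $N\le\nu$, we can fix frequencies such that
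$$
\Big|\frac1J\sum_A\cos(j\omega_A)\Big|\le p\qquad\text{for all integers }4/(p\gamma)\le j\le N. \tag{4.3}
$$

**Step 2: a change of measure.** Put $g_j=\kappa J^{-1/2}\,\mathrm{Re}\,\lambda_{A_j}^{N-j}$, with $g_j=0$ if $A_j$ is constant. Then $g_j$ depends only on $\sigma_0,\dots,\sigma_{j-1}$, and
$$
\langle u,z_N\rangle=\sum_j\sigma_jg_j,\qquad|g_j|/V\le N^{-1/2+o(1)}.
$$
Define a probability measure on $\{\pm1\}^N$ by
$$
\mathbb Q(\sigma)=2^{-N}\prod_{j<N}(1+\sigma_jg_j/V).
$$
Under $\mathbb Q$, the conditional mean of $\sigma_j$ given the past is $g_j/V$.

For $j\ge\ell$, the conditional probability of $A_j=A$ given $\sigma_0,\dots,\sigma_{j-\ell-1}$ is therefore $2^{-\ell}(1+O(N^{-1/2+o(1)}))$. Let $\psi_j$ be deterministic complex numbers with $|\psi_j|\le1$. Split the indices into residue classes modulo $\ell$. In each class, apply Azuma's inequality to the indicators of $A_j=A$, centered by these conditional probabilities. This gives
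$$
\sum_{j<k,\ A_j=A}\psi_j=2^{-\ell}\sum_{j<k}\psi_j+O(\ell N^{2/3})
$$
outside an event of $\mathbb Q$-probability $O(\ell\exp(-N^{1/3}/2))$. The error term is $o(1/(\beta J))$.

Apply this for all $A$ and $k$ with $\psi_j=|\lambda_A|^{2(k-j)}$ and with $\psi_j=\lambda_A^{2(k-j)}$. The second geometric sum is $O(1/\gamma)=o(1/\beta)$. We obtain an event $E$ with $\mathbb Q(E)\to1$ on which, uniformly in $A\in\mathcal A$ and $k\le N$,
$$
2\beta J\!\!\sum_{j<k,\ A_j=A}\!\!|\lambda_A|^{2(k-j)}=1-e^{-2\beta k}+o(1),\qquad 2\beta J\!\!\sum_{j<k,\ A_j=A}\!\!\lambda_A^{2(k-j)}=o(1). \tag{4.4}
$$

**Step 3: the drift.** Solving (4.2) gives $z_k=d_k+m_k$, where
$$
d_k=\kappa\sum_{j<k}\frac{g_j}V\lambda_{A_j}^{k-j}e_{A_j},\qquad m_k=\kappa\sum_{j<k}\Big(\sigma_j-\frac{g_j}V\Big)\lambda_{A_j}^{k-j}e_{A_j}.
$$
Write the real part in $g_j$ as half the sum of two conjugates. Since $\kappa^2/(2V)=2\beta J$, (4.4) shows that on $E$
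$$
(d_k)_A=J^{-1/2}\Big(\bar\lambda_A^{\,N-k}(1-e^{-2\beta k})+o(1)\Big).
$$
Consequently, on $E$,
$$
\|d_k\|\le1+o(1),\qquad\|d_k\|_\infty=o(\zeta),\qquad\langle u,d_N\rangle=1+o(1).
$$
By (4.3), also $\langle u,d_k\rangle\le p+o(1)$ for $k\le N-4/(p\gamma)$.

**Step 4: the fluctuation.** Fix $k\le N$ and a unit vector $v\in\mathbb C^{\mathcal A}$, and put $v_j=\kappa\langle v,\lambda_{A_j}^{k-j}e_{A_j}\rangle$. The identity $(\mathrm{Re}\,w)^2=(|w|^2+\mathrm{Re}\,w^2)/2$ and (4.4) give
$$
\sum_{j<k}v_j^2=V(1-e^{-2\beta k}+o(1))\quad\text{on }E. \tag{4.5}
$$
Proposition 2.4(2) yields, uniformly in $v$, $k$, and $t>0$,
$$
\mathbb Q\Big(E\cap\Big\{\max_{k'\le k}\big\langle v,\Lambda^{2(k-k')}m_{k'}\big\rangle\ge t\Big\}\Big)\le\nu^{-(1-o(1))t^2/3}. \tag{4.6}
$$
It follows that each of the next four statements holds with $\mathbb Q$-probability tending to $1$.

- (a) $\|m_k\|\le R_0-2$ for all $k\le N$. The unit sphere has a $1/2$-net of at most $5^{2J}=\nu^{O(1)}$ points. Apply (4.6) to this net with $t$ a large constant, and put $R_0=2t+2$.
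- (b) $\|m_k\|_\infty\le\zeta/2$ for all $k\le N$. Cover $[0,N]$ by $O(L)$ intervals of length at most $1/\beta$, and note that $|\lambda_A|^j\ge1/e$ for $j\le1/\beta$. Apply (4.6) at their right endpoints with $v=\pm e_A,\pm\mathrm ie_A$ and $t=\zeta/(4e)$. The total failure probability is $O(L^2)\exp(-c_0L^{2\delta})$ for some $c_0>0$.
- (c) $\langle u,m_k\rangle\le\sqrt{3a}+p$ for all multiples $k\le N$ of $\lfloor1/(\gamma L)\rfloor$. There are $\nu^{a+o(1)}$ such $k$, and $(\sqrt{3a}+p)^2/3>a$.
- (d) $|\langle u,m_N\rangle|\le L^{-1/4}$.

Let $W$ be the intersection of $E$ with these four events. Then $\mathbb Q(W)\to1$, and assertion (1) holds on $W$.

On $W$, (4.2) and $\kappa J^{-1/2}=o(\gamma)$ give
$$
|\langle u,z_{k+1}-z_k\rangle|\le4R_0\gamma .
$$
At the indices in (c) that do not exceed $N-4/(p\gamma)$, we have $\langle u,z_k\rangle\le\sqrt{3a}+2p+o(1)=1-6p+o(1)$. The increment bound extends this to assertion (2). It also gives assertion (3), because $\langle u,z_N\rangle=1+o(1)$.

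**Step 5: the cost.** On $W$, we have $\sum_j\sigma_jg_j=1+o(1)$. Taking $v=u$ and $k=N$ in (4.5) gives $\sum_jg_j^2=(1+o(1))V$. Hence
$$
\log\big(2^N\mathbb Q(\sigma)\big)=\frac1V\sum_j\sigma_jg_j-\frac{1+o(1)}{2V^2}\sum_jg_j^2=\frac{1+o(1)}{2V}=\Big(\frac13+o(1)\Big)L .
$$
Since $\mathbb Q(W)\to1$, this gives $2^{-N}|W|\ge\nu^{-1/3-o(1)}$. ∎

The recursion (4.2) is now realized by two firmly nonexpansive mappings. Label the users by $+1$ and $-1$. A *history* is a sequence $h=(h_0,h_1,\dots)$ of signs, with the most recent user first. Write $\sigma h=(\sigma,h_0,h_1,\dots)$.

Put $\mu=2^{-\delta/4}$ and $\Omega=[\mu,(1+\mu)/2]$. Encode $h$ in the real space $L^2(\Omega)$ by
$$
\rho(h)(\xi)=r\sum_{j\ge0}h_j\xi^j,\qquad\text{so that}\qquad\rho(\sigma h)(\xi)=r\sigma+\xi\,\rho(h)(\xi).
$$
Clearly $\|\rho(h)\|\le Cr$.

Consider the power series with coefficients in $\{0,\pm1\}$ and nonzero constant term. They form a compact subset of $L^2(\Omega)$, and by the identity theorem none of them is zero. Their norms are therefore bounded below. Thus, if $h$ and $h'$ first differ at index $j$, then $\|\rho(h)-\rho(h')\|\ge c_1r\mu^j$ for a constant $c_1>0$. In particular, $\rho$ is injective. Since $\mu^{4\ell}=2^{-\delta\ell}\asymp L^{-\delta}$, there is $c_2>0$ such that
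$$
\|\rho(h)-\rho(h')\|^2\ge c_2\gamma L^{-3\delta}\quad\text{if $h$ and $h'$ differ in their first $2\ell$ entries.} \tag{4.7}
$$

Define $\kappa_\sigma(h)=\kappa\sigma e_A$ if $h$ begins with $(-A_1,A_1,\dots,-A_\ell,A_\ell)$ for some $A\in\mathcal A$. Otherwise, define $\kappa_\sigma(h)=0$. The block space is
$$
F=\mathbb R\oplus L^2(\Omega)\oplus\mathbb C^{\mathcal A}.
$$
Put $\mathbf e=(1,0,0)\in F$, and let
$$
\begin{aligned}
S_0&=\{s\mathbf e:0\le s\le\varepsilon\gamma/8\},\\
S_1&=\{(1+s,\rho(h),z):\varepsilon\gamma/2\le s\le\varepsilon\gamma,\ h\text{ a history},\ \|z\|\le R_0+1,\ \|z\|_\infty\le2\zeta\}.
\end{aligned}
$$

**Lemma 4.2.** *For all large $\nu$ and $\sigma=\pm1$, there is a firmly nonexpansive, $e^{-\beta/4}$-Lipschitz mapping $T_\sigma\colon F\to F$ such that*
$$
T_\sigma=0\ \text{ on }S_0,\qquad T_\sigma(1+s,\rho(h),z)=\big(1,\rho(\sigma h),\Lambda(z+\kappa_\sigma(h))\big)\ \text{ on }S_1, \tag{4.8}
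$$
*and $\|y-T_\sigma y\|\le Cr+\beta\|y\|$ for all $y\in F$.*

*Proof.* Define $T_\sigma$ on $S_0\cup S_1$ by (4.8), and put $\chi=e^{\beta/4}$. We first show that, for $y,y'\in S_0\cup S_1$,
$$
\langle y-y',T_\sigma y-T_\sigma y'\rangle-\chi\|T_\sigma y-T_\sigma y'\|^2\ge0. \tag{4.9}
$$
The left side is a sum of three contributions, one for each component. The case $y,y'\in S_0$ is trivial.

Let $y,y'\in S_1$, with data $(h,z)$ and $(h',z')$. The first component contributes $0$. The second contributes
$$
\int_\Omega\xi(1-\chi\xi)\,|\rho(h)-\rho(h')|^2\,d\xi\ge c_3\|\rho(h)-\rho(h')\|^2
$$
for a constant $c_3>0$. Put $w=\kappa_\sigma(h)-\kappa_\sigma(h')$ and $v=z-z'+w$. The third component contributes
$$
\langle v,\Lambda v\rangle-\chi\|\Lambda v\|^2-\langle w,\Lambda v\rangle .
$$
The first two terms together equal
$$
e^{-\beta/2}\sum_A\big(\cos(\omega_A/2)-e^{-\beta/4}\big)|v_A|^2,
$$
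which is nonnegative because $\gamma^2=o(\beta)$. This proves (4.9) when $w=0$.

If $w\neq0$, then $h$ and $h'$ differ in their first $2\ell$ entries, and
$$
|\langle w,\Lambda v\rangle|\le\|w\|_1\|v\|_\infty\le2\kappa(4\zeta+2\kappa)=O(\gamma L^{-4\delta}).
$$
By (4.7), the second component dominates this term.

Finally, let $y\in S_1$ and $y'\in S_0$. The first component contributes at least $3\varepsilon\gamma/8-\beta$. The second contributes at least $-Cr^2=-C\varepsilon^2\gamma$. The third contributes at least $-C\gamma L^{-4\delta}$, by the preceding calculation with $w=\kappa_\sigma(h)$ and $z'=0$. The sum is positive for large $\nu$. This proves (4.9).

By (4.9), $\chi T_\sigma$ and $\mathrm{Id}-\chi T_\sigma$ are firmly nonexpansive on $S_0\cup S_1$. The values of the latter have norm $O(\gamma+\kappa+r)=O(r)$. Proposition 2.2 extends it to a firmly nonexpansive mapping $U$ on $F$ with $\|Uy\|\le Cr$. Then $T_\sigma:=\chi^{-1}(\mathrm{Id}-U)$ has all the required properties. ∎

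We now assemble the instance. Put $R=R_0+3$ and $\eta=p^2/20$. In a block, let
$$
K=\{w=(s,\rho,z)\in F:\ \|w\|\le R,\ \langle u,z\rangle\le1-4p\}.
$$
This closed convex set contains the ball of radius $1/2$ centered at $0$.

Choose a rapidly increasing sequence $(\nu_m)_{m\ge1}$, and use the subscript $m$ for objects constructed with $\nu=\nu_m$. Take $\nu_1$ large enough for all estimates in this section. With $\nu_0=1$, require
$$
\varepsilon_m\le\eta/2,\qquad\varepsilon_m\nu_{m-1}\le2^{-m},\qquad\big(1-2^{-N_m}|W_m|\big)^{\lfloor\nu_m/N_m\rfloor}\le2^{-m}. \tag{4.10}
$$
The last requirement can be met because $2^{-N}|W|\,\nu/N\ge\nu^{2/3-2a-o(1)}$ and $a<1/3$.

Let $H=\mathbb R\oplus\bigoplus_mF_m$, with points $(t,w)$, where $w=(w_m)$. The user labeled $\sigma$ holds the firmly nonexpansive mapping
$$
(t,w)\mapsto\big(t,(T_{\sigma,m}w_m)_m\big).
$$
Both users hold the convex function
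$$
\varphi(t,w)=-\sum_m\varepsilon_m\langle\mathbf e_m,w_m\rangle+\eta\big(q(w)+\max\{t,\ q(w)-t\}\big),\qquad q(w)=\sum_m\mathrm{dist}(w_m,K_m).
$$
At most $4\|w\|^2$ terms of $q(w)$ are nonzero, so $\varphi$ is finite and Lipschitz on bounded sets. Each $T_{\sigma,m}$ is a strict contraction fixing $0$, so $X=\mathbb R\times\{0\}$. Since $\varphi(t,0)=\eta|t|$, we have $X^\star=\{0\}$.

Let $(t',w')=\mathrm{Prox}_{\gamma_n\varphi}(t,w)$. The subdifferential rule for a maximum gives a number $\vartheta\in[0,1]$, equal to $1$ if $q(w')>2t'$ and to $0$ if $q(w')<2t'$, such that
$$
t'=t+\gamma_n\eta(2\vartheta-1),\qquad w'_m=\Pi_m(w_m+\gamma_n\varepsilon_m\mathbf e_m). \tag{4.11}
$$
Here $\Pi_m$ is the proximity operator of $\gamma_n\eta(1+\vartheta)\,\mathrm{dist}(\cdot,K_m)$. It is nonexpansive, fixes each point of $K_m$, and moves any point by at most $2\eta\gamma_n$. A full user step sends
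$$
t\mapsto(1-\alpha_n)t',\qquad w_m\mapsto(1-\alpha_n)T_{\sigma,m}w'_m. \tag{4.12}
$$

**Lemma 4.3.** *For every order sequence, the run is bounded and $D_n=o(\gamma_n)$. Moreover, throughout the run, $t,t'\ge0$ and $\|w_m\|,\|w_m'\|\le2R$ for all $m$.*

*Proof.* The point $w'_m$ is the proximal point of $w_m$, with step $\gamma_n$, for the function
$$
-\varepsilon_m\langle\mathbf e_m,\cdot\rangle+\eta(1+\vartheta)\,\mathrm{dist}(\cdot,K_m).
$$
This function vanishes at $0$. It is nonnegative outside the ball of radius $2R$, since $\varepsilon_m\le\eta/2$. Proposition 2.1(1) with $z=0$ gives $\|w_m'\|\le\max\{2R,\|w_m\|\}$. By (4.12) and induction, the bound $2R$ holds throughout.

Choose an integer $M$ such that $\gamma_n\le\gamma_\nu/8$ whenever $n\ge M\nu$ and $\nu\ge1$. For $n\ge M\nu_m$, the point $\gamma_n\varepsilon_m\mathbf e_m$ lies in $S_{0,m}\cap K_m$. For each fixed $\vartheta$, the user step on block $m$ then fixes $0$ and is $e^{-\beta_m/4}$-Lipschitz. Since $\beta_m\ge\gamma_n^2$, it follows that in cycle $n$
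$$
\|w_m\|\le2R\exp(-n\gamma_n^2/4)\qquad\text{if }n\ge2M\nu_m. \tag{4.13}
$$
There are at most $n$ such blocks, and the bound decays faster than any power of $n$.

Let $m(n)$ be the least $m$ with $n<2M\nu_m$. A user step increases $\|w_m\|$ by at most $\gamma_n\varepsilon_m$. For $m>m(n)$, (4.10) therefore gives
$$
\|w_m\|,\ \|w'_m\|\le2\varepsilon_m\sum_{k\le n}\gamma_k\le4M\gamma_0\varepsilon_m\nu_{m-1}\le4M\gamma_02^{-m}.
$$
Thus $w$, $w'$, and $q(w')$ are bounded along the run.

Suppose that $t\ge0$. If $t'<0$, then $\vartheta=1$ and $t'>t$, a contradiction. If $t'>q(w')/2$, then $\vartheta=0$ and $t'<t$. Hence $0\le t'\le\max\{t,q(w')/2\}$, and the run is bounded.

The proximal displacements are $O(\gamma_n)$, because $\varphi$ is Lipschitz on bounded sets. For $m<m(n)$,
$$
\|w_m'-T_{\sigma,m}w'_m\|\le\|w'_m\|\le\|w_m\|+\gamma_n\varepsilon_m,
$$
and (4.13) applies. For $m\ge m(n)$, Lemma 4.2 and $\nu_m>n/(2M)$ give
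$$
\|w_m'-T_{\sigma,m}w'_m\|\le C\varepsilon_m\sqrt{\gamma_{\nu_m}}\le C'\varepsilon_m\sqrt{\gamma_n}.
$$
Hence $D_n=O(\gamma_n^2)+O\big(\gamma_n\sum_{m\ge m(n)}\varepsilon_m^2\big)=o(\gamma_n)$. ∎

The last lemma shows that a word from $W_m$ forces an excursion, regardless of the earlier orders.

**Lemma 4.4.** *Put $t_*=\eta p/(16R_0)$. Let $m$ be large, and let $\nu_m\le n_0\le2\nu_m-N_m$. Suppose that the first users $\sigma_0,\dots,\sigma_{N_m-1}$ of cycles $n_0,\dots,n_0+N_m-1$ form a word in $W_m$. Then the first coordinate of $x_n$ is at least $t_*$ for some $n\in[n_0,n_0+N_m]$.*

*Proof.* Drop the subscript $m$, and let $w$ denote the $m$th block of the run. During these cycles, $\gamma/2\le\gamma_n\le\gamma$.

**A reference orbit.** Put $\sigma_k=1$ for $k<0$, and let
$$
h^k=(-\sigma_{k-1},\sigma_{k-1},-\sigma_{k-2},\sigma_{k-2},\dots).
$$
Then $\kappa_{\sigma_k}(h^k)=\kappa\sigma_ke_{A_k}$ and $h^{k+1}=(-\sigma_k)\sigma_kh^k$.

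If the mid-cycle history $\sigma_kh^k$ begins with $(-A_1,A_1,\dots,-A_\ell,A_\ell)$, then $\sigma_k=\sigma_{k-1}=\dots=\sigma_{k-\ell}$. In that case $A$ is constant. Hence $\kappa_{-\sigma_k}(\sigma_kh^k)=0$ in all cases.

Define the reference point $\bar w$ before the first and second user steps of cycle $n=n_0+k$ to be, respectively,
$$
\big(1,\rho(h^k),z_k\big)\qquad\text{and}\qquad\big(1,\rho(\sigma_kh^k),\Lambda(z_k+\kappa\sigma_ke_{A_k})\big).
$$
In both cases, the last component is within $O(\kappa)=o(\zeta)$ of $z_k$. By Lemma 4.1(1), the point $\bar y:=\bar w+\gamma_n\varepsilon\mathbf e$ belongs to $S_1$ and has norm at most $R$. By (4.2) and (4.8), the next reference point is $T_\sigma\bar y$, where $\sigma$ is the acting user.

**Tracking.** By (4.11),
$$
\|w'-\bar y\|\le\|w-\bar w\|+2\eta\gamma\,\mathbf 1[\bar y\notin K].
$$
By (4.12), the distance between the next actual point and the next reference point is at most
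$$
e^{-\beta/4}\|w'-\bar y\|+\alpha_nR .
$$
Put $k_0=\lfloor N-4/(p\gamma)\rfloor$. For $k<k_0$, Lemma 4.1(2) gives $\bar y\in K$. The initial distance is at most $3R$. So, by (4.1), the distance at the start of cycle $n_0+k_0$ is at most
$$
3R\,e^{-\beta k_0/2}+O\Big(\max_{\nu\le n\le2\nu}\alpha_n/\beta\Big)=o(1).
$$
At most $8/(p\gamma)+2$ user steps remain. They add at most $16\eta/p+o(1)=4p/5+o(1)$. Thus $\|w'-\bar y\|\le p$ in all these remaining steps.

**The excursion.** Consider the last $\lfloor p/(8R_0\gamma)\rfloor$ cycles. By Lemma 4.1(3), the inner product of $u$ with the last component of $w'$ is at least $1-2p-o(1)$ in each of their user steps. Therefore $\mathrm{dist}(w',K)\ge p$, and the value of $q$ at the proximal point is at least $p$.

If $t'\ge p/2$ in one of these steps, then the first coordinate at the end of that cycle is at least $p/2-O(\gamma)\ge t_*$.

Otherwise, $\vartheta=1$ in all these steps. Each then increases $t$ by at least $\eta\gamma/2-\alpha_np/2$. Since $t\ge0$ initially and $\alpha_n=o(\gamma)$, the final value is at least $\eta p/(8R_0)-o(1)\ge t_*$. ∎

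*Proof of Theorem 4.1.* Assertion (1) is Lemma 4.3. For a fixed order, [8, Theorem 3.1] shows that $0$ is the only weak cluster point of the bounded run. This gives (2).

Under random reshuffling, the first users of the cycles are independent uniform signs. The interval $[\nu_m,2\nu_m)$ contains $\lfloor\nu_m/N_m\rfloor$ disjoint stretches of $N_m$ cycles. By (4.10), the probability that none of them spells a word in $W_m$ is at most $2^{-m}$. By the Borel–Cantelli lemma and Lemma 4.4, almost surely infinitely many $x_n$ have first coordinate at least $t_*$.

These $x_n$ are bounded, so they have a weak sequential cluster point, whose first coordinate is at least $t_*$. It lies in $X$ by $D_n\to0$ and demiclosedness. It is not $0$, which proves (3). ∎

## 5 Conclusion and future work

The guarantee that all weak cluster points of the Halpern-type incremental proximal point algorithm are optimal does not extend to random reshuffling over the whole admissible range of step sizes. Within the family of Assumption 3.1, and for bounded runs with $D_n=o(\gamma_n)$, it holds almost surely for all problems exactly when $\gamma_n^2\log n=O(\alpha_n)$. Below this threshold it can fail with probability one, even with two users who share the same objective function and anchor.

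Two questions remain open. The first is whether the residual hypothesis can be removed above the threshold. Theorem 3.1(2) controls $D_n$ only in probability, and the proof of Theorem 3.1(1) needs a pathwise bound. The second is whether the failure can occur for metric projections, or for the mappings that define the generalized convex feasible sets in [8]. The mappings constructed here use rotations and an abstract extension theorem.
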